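\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}{\underline{f}^\star}
\newcommand{\RegCB}{\mathbf{Reg}_{\mathsf{CB}}}
\newcommand{\RegSq}{\mathbf{Reg}_{\mathsf{Sq}}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{An Elementary Regret Analysis of\\ Interaction-Grounded Learning with Personalized Reward}
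\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Interaction-Grounded Learning (IGL), a learner must maximize a hidden reward using only indirect feedback. \citet{zhang2024} prove $\widetilde{\order}(T^{2/3})$ regret for an off-policy and an on-policy algorithm when this feedback depends on the context. Their analysis relies on the theory of fast rates under the central condition and, in the off-policy case, on two uniform convergence bounds. We prove both theorems, for the same algorithms and under the same assumptions, using a single elementary Chernoff bound in place of these tools. The idea is to fix a possible output, consisting of a posterior model and a policy, and to observe that a bad output must win an empirical comparison that it loses in expectation. The argument also improves the off-policy dependence on the number of actions from $K^{2/3}$ to $K^{1/3}$. As a by-product, we show that a different decoder attains $\widetilde{\order}(\sqrt{T})$ regret.
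\end{abstract}

\section{Introduction}\label{sec:intro}
A system that interacts with people usually sees their reactions rather than their satisfaction. Interaction-Grounded Learning (IGL) \citep{xie2021} models this as a contextual bandit in which the reward stays hidden and a feedback signal is shown instead. In the personalized version \citep{maghakian2023}, the meaning of a signal may differ from one context to another.

The first regret bounds for this version are due to \citet{zhang2024}. Their algorithms fit the posterior distribution of a uniformly random action by least squares, turn it into a reward estimate, and then optimize that estimate. Their off-policy proof establishes the accuracy of each stage in turn. It verifies the strong central condition, invokes the fast-rate theorem of \citet[Theorem~7.6]{vanerven2015}, and carries the resulting bound over to a second sample by uniform convergence over posterior models. It then applies uniform convergence over policies and passes through four different value functions. This raises the following question:
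\begin{center}\it
Can the regret be bounded directly, without proving that each intermediate estimate is accurate?
\end{center}

\paragraph{Contributions.} We show that it can. Fix a posterior model $h$ and a suboptimal policy $\pi$ before any data are drawn. If $h$ is far from the true posterior, it is unlikely to beat the true posterior in the first stage. If $h$ is close, then $\pi$ is unlikely to beat the optimal policy in the second. In either case we need only the probability that one i.i.d.\ sum with positive mean is nonpositive, and a union bound over pairs $(h,\pi)$ finishes the proof.

Section~\ref{sec:reward} collects three short facts, and Section~\ref{sec:off} uses them to prove the off-policy theorem of \citet{zhang2024}, with a policy error smaller by a factor of $\sqrt K$. Section~\ref{sec:on} derives their on-policy theorem from the same facts. There the simplification concerns the statistical step only, and the bandit step is the existing argument written out in full. Neither proof appeals to an outside theorem. Section~\ref{sec:sqrt}, which these proofs do not need, gives the $\widetilde{\order}(\sqrt T)$ by-product.

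\subsection{Related Work}
\paragraph{Interaction-Grounded Learning.} \citet{xie2021} introduce IGL with feedback that depends on the reward alone. \citet{maghakian2023} allow it to depend on the context, derive the posterior formula used below, and pass a thresholded posterior to a bandit algorithm. The closest work is \citet{zhang2024}: the assumptions, both algorithms, and the Lipschitz reward estimator with its underestimation property are theirs. \citet{zhang2026} extend the approach to episodic Markov decision processes, reusing the earlier least-squares guarantee. We know of no other proof of the two theorems.

\paragraph{Finite classes and contextual bandits.} Our tools are classical. Bounding the chance that a fixed bad hypothesis is selected is the Occam argument of \citet{blumer1987}, and it also underlies the fast rates of \citet{mehta2014} and \citet{vanerven2015}. Controlling the second moment of the excess squared loss by its mean is standard \citep{agarwal2012,foster2023}, as is using second moments to obtain $K^{1/3}$ under uniform exploration \citep{langford2007}. Inverse-gap weighting comes from \citet{abe1999}, and we follow its analysis by \citet{foster2020,foster2023}. Our contribution is to apply the Occam argument to the joint output of the two stages, through the pointwise inequality in Eq.~\eqref{eq:key}.

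\section{Preliminary}\label{sec:pre}
The model and all five assumptions in this paper are those of \citet{zhang2024}.

\paragraph{Problem setup.} There are $T\ge2$ rounds and a set of actions $[K]=\{1,\dots,K\}$. In round $t$ the learner sees a fresh context $x_t\sim\calD$ in $\calX$ and chooses $a_t\in[K]$. A reward $r_t\in\{0,1\}$ and a feedback $y_t\in\calY$ are then drawn from a fixed distribution given $(x_t,a_t)$. Only $y_t$ is revealed.

\paragraph{Feedback dependence.} The action influences the feedback only through the reward.
\begin{assumption}\label{as:feedback}
Given $x_t$ and $r_t$, the variables $y_t$ and $a_t$ are independent.
\end{assumption}

\paragraph{Realizability.} The learner knows a finite class $\calF$ of maps $\calX\times[K]\to[0,1]$ and a finite class $\Phi$ of maps $\calX\times\calY\to\{0,1\}$.
\begin{assumption}\label{as:real}
For some $f^\star\in\calF$ and $\phi^\star\in\Phi$, we have $\E[r_t\mid x_t,a_t]=f^\star(x_t,a_t)$ and $r_t=\phi^\star(x_t,y_t)$ in every round.
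\end{assumption}

\paragraph{Identifiability.} Rewards are rare on average, while the best action is rewarded often enough.
\begin{assumption}\label{as:id}
There are known constants $0<\alpha<\frac K2$ and $\theta>\frac{\alpha}{K-\alpha}$ such that $\sum_b f^\star(x,b)\le\alpha$ and $\max_b f^\star(x,b)\ge\theta$ for every $x$.
\end{assumption}
Set $\sigma=\frac12\big(\frac\theta\alpha-\frac1{K-\alpha}\big)$. Since $\theta\le\alpha$, we have $0<\sigma<1$.

\paragraph{Regret.} Let $\pi_f(x)=\argmax_b f(x,b)$, with ties broken by a fixed rule, and put $\Pi=\{\pi_f:f\in\calF\}$ and $\pi^\star=\pi_{f^\star}$. The regret of the learner and the gap of a policy are
\[
\RegCB=\E\sum_{t=1}^T\big(f^\star(x_t,\pi^\star(x_t))-f^\star(x_t,a_t)\big),\qquad
\gap(\pi)=\E_{x\sim\calD}\big[f^\star(x,\pi^\star(x))-f^\star(x,\pi(x))\big].
\]
Each of our bounds includes the number of exploration rounds as a summand, so it is trivial if that number is at least $T$. We therefore assume that exploration ends before round $T$.

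\paragraph{Other notations.} A tuple $(x,a,r,y)$ without subscripts denotes a \emph{uniform sample}, that is, a round in which $a$ is uniform on $[K]$ and independent of $x$. We write $\|\cdot\|$ for the Euclidean norm and $e_b$ for the $b$-th basis vector. The probability simplex $\Delta_K$ has diameter $\sqrt2$.

\section{Methodology}\label{sec:method}
We first recall the reward estimator and bound the chance of fitting any one posterior model (Section~\ref{sec:reward}). We then treat the two algorithms (Sections~\ref{sec:off} and~\ref{sec:on}) and the alternative decoder (Section~\ref{sec:sqrt}).

\subsection{Reward Estimation from Uniform Samples}\label{sec:reward}
\subsubsection{Inverse Kinematics}
Each pair $(f,\phi)\in\calF\times\Phi$ defines a posterior model $h:\calX\times\calY\to\Delta_K$ by
\[
h_b(x,y)=\phi(x,y)\,\frac{f(x,b)}{\sum_{c}f(x,c)}+\big(1-\phi(x,y)\big)\,\frac{1-f(x,b)}{K-\sum_{c}f(x,c)},
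\]
where $0/0$ is read as $1/K$. Let $\calH$ be this family, indexed by pairs so that $|\calH|=|\calF||\Phi|$, and let $h^\star$ correspond to $(f^\star,\phi^\star)$. We drop the argument $(x,y)$ when it comes from a uniform sample. Throughout,
\[
L=\log(|\calH|T),\qquad N_0=(KT/\sigma)^{2/3}L^{1/3}.
\]
The model $h$ estimates the reward by $G(h_a)$, where $G$ is the $\frac1\sigma$-Lipschitz ramp that equals $0$ up to $\frac\theta\alpha-\sigma$, equals $1$ from $\frac\theta\alpha$ on, and is linear in between. The next lemma gathers observations of \citet{maghakian2023} and \citet{zhang2024}.

\begin{lemma}\label{lem:ik}
Under Assumptions~\ref{as:feedback}--\ref{as:id}, a uniform sample satisfies the following almost surely.
\begin{enumerate}
\item[(i)] $\E[e_a\mid x,y]=h^\star$.
\item[(ii)] If $r=0$, then $h^\star_b\le\frac\theta\alpha-2\sigma$ for all $b$. If $r=1$, then $h^\star_{\pi^\star(x)}\ge\frac\theta\alpha$.
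\item[(iii)] $G(h_a^\star)\le r$, with equality when $a=\pi^\star(x)$.
\end{enumerate}
\end{lemma}

\subsubsection{Ruling Out a Fixed Posterior Model}
The following form of the Chernoff bound is the only concentration inequality that we use.

\begin{lemma}\label{lem:chernoff}
Let $Z_1,\dots,Z_N$ be independent copies of a variable $Z$ with $|Z|\le2$, $\E Z\ge m$ and $\E Z^2\le v$, where $0<m\le v$. Then $\Pr\big[\sum_iZ_i\le0\big]\le\exp\big(-\frac{Nm^2}{4v}\big)$.
\end{lemma}

Both algorithms begin with $N$ uniform rounds and compute
\begin{equation}\label{eq:erm}
\wh h\in\argmin_{h\in\calH}\sum_{i=1}^N\|h(x_i,y_i)-e_{a_i}\|^2 .
\end{equation}
A model can be selected only if its empirical loss is at most that of $h^\star$. Applying Lemma~\ref{lem:chernoff} to this comparison gives the following.

\begin{lemma}\label{lem:erm}
For $h\in\calH$, let $d(h)=(\E\|h-h^\star\|^2)^{1/2}$. Under Assumptions~\ref{as:feedback}--\ref{as:id}, $\Pr[\wh h=h]\le\exp\big(-Nd(h)^2/32\big)$.
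\end{lemma}

Each of these three lemmas takes a few lines to prove; see Appendix~\ref{app:reward}.

\subsection{Off-Policy Algorithm}\label{sec:off}
\begin{algorithm}[ht]
\caption{Off-policy IGL \citep{zhang2024}}\label{alg:off}
\begin{enumerate}
\item Play uniformly for $2N$ rounds, and compute $\wh h$ from the first $N$ by Eq.~\eqref{eq:erm}.
\item Compute $\wh\pi\in\argmax_{\pi\in\Pi}\sum_{i=N+1}^{2N}\ind\{a_i=\pi(x_i)\}\,G\big(\wh h_{a_i}(x_i,y_i)\big)$.
\item Follow $\wh\pi$ in all remaining rounds.
\end{enumerate}
\end{algorithm}

We regard Algorithm~\ref{alg:off} as selecting a pair $(\wh h,\wh\pi)$. The core of our proof is that any pair containing a bad policy is unlikely to be selected, whichever model it contains.

\begin{lemma}\label{lem:pair}
Under Assumptions~\ref{as:feedback}--\ref{as:id}, every fixed $h\in\calH$ and $\pi\in\Pi$ satisfy
\[
\Pr\big[\wh h=h,\ \wh\pi=\pi\big]\le\exp\Big(-\frac{N\sigma^2\gap(\pi)^2}{256K}\Big).
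\]
\end{lemma}
\begin{proof}
Let $\eps=\gap(\pi)\le1$. We may assume that $\eps>0$. If $d(h)\ge\sigma\eps/\sqrt{8K}$, Lemma~\ref{lem:erm} gives the claim, so suppose that $d(h)<\sigma\eps/\sqrt{8K}$. For a uniform sample, put
\[
s=\ind\{a=\pi^\star(x)\}-\ind\{a=\pi(x)\},\qquad Z=s\,G(h_a).
\]
Since $a$ is uniform, $\E[sr]=\eps/K$ and $\E Z^2\le\E s^2\le2/K$. Lemma~\ref{lem:ik}(iii) gives $s\,G(h^\star_a)\ge sr$, because $s$ can be positive only when $a=\pi^\star(x)$. As $G$ is $\frac1\sigma$-Lipschitz,
\begin{equation}\label{eq:key}
Z\ \ge\ sr-\frac1\sigma\,|s|\,\|h-h^\star\|.
\end{equation}
By Cauchy--Schwarz, $\E Z\ge\frac\eps K-\sqrt{\frac2K}\,\frac{d(h)}\sigma\ge\frac\eps{2K}$. Let $Z_i$ be the value of $Z$ in round $i$. These values are i.i.d.\ for $N<i\le2N$, since $h$ and $\pi$ are fixed. If $(h,\pi)$ is selected, then $\pi$ scores at least as well as $\pi^\star$ in Step~2, which means that $\sum_{i=N+1}^{2N}Z_i\le0$. By Lemma~\ref{lem:chernoff} with $m=\frac\eps{2K}$ and $v=\frac2K$, this has probability at most $\exp\big(-\frac{N\eps^2}{32K}\big)$, which suffices because $\sigma<1$.
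\end{proof}

A union bound over pairs, given in Appendix~\ref{app:off}, now yields the main theorem.

\begin{theorem}\label{thm:off}
Let Assumptions~\ref{as:feedback}--\ref{as:id} hold. For every $N\ge1$, the regret of Algorithm~\ref{alg:off} satisfies
\[
\RegCB\le2N+\frac{23\,T}{\sigma}\sqrt{\frac{KL}{N}}+1 .
\]
In particular, $N=\lceil N_0\rceil$ gives $\RegCB=\order\big(T^{2/3}K^{2/3}\sigma^{-2/3}\log^{1/3}(|\calH|T)\big)$, and $N=\lceil K^{-1/3}N_0\rceil$ gives $\RegCB=\order\big(T^{2/3}K^{1/3}\sigma^{-2/3}\log^{1/3}(|\calH|T)\big)$.
\end{theorem}

The first choice of $N$ is Theorem~1 of \citet{zhang2024}. The improvement under the second comes from keeping the factor $s$, which is nonzero with probability at most $2/K$. The proof never uses independence between the two batches, so Step~2 could equally well reuse the first $N$ rounds.

\subsection{On-Policy Algorithm}\label{sec:on}
Algorithm~\ref{alg:on} uses an online regression oracle. In each round the oracle proposes a predictor $\wh f_t$ in the convex hull of $\calF$ and is then given an example $(x_t,a_t,z_t)$ with $z_t\in[0,1]$.

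\begin{assumption}\label{as:oracle}
On every sequence of $T$ examples and for every $f\in\calF$,
\[
\sum_{t=1}^T\Big[\big(\wh f_t(x_t,a_t)-z_t\big)^2-\big(f(x_t,a_t)-z_t\big)^2\Big]\le\RegSq .
\]
\end{assumption}

\begin{assumption}\label{as:lower}
The function $\fl(x,a)=\E[G(h^\star_a(x,y))\mid x,a]$ belongs to $\calF$.
\end{assumption}

\begin{algorithm}[ht]
\caption{On-policy IGL \citep{zhang2024}}\label{alg:on}
Play uniformly for $N$ rounds and compute $\wh h$ by Eq.~\eqref{eq:erm}. Then, in each round $t>N$:
\begin{enumerate}
\item Observe $x_t$ and query the oracle for $\wh f_t$. Let $\wh a\in\argmax_b\wh f_t(x_t,b)$ and $g_b=\wh f_t(x_t,\wh a)-\wh f_t(x_t,b)$.
\item Draw $a_t\sim p$, where $p_b=1/(K+\gamma g_b)$ for $b\ne\wh a$ and $\wh a$ receives the remaining mass.
\item Observe $y_t$ and give the oracle $(x_t,a_t,z_t)$ with $z_t=G\big(\wh h_{a_t}(x_t,y_t)\big)$.
\end{enumerate}
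\end{algorithm}

The only statistical input is the following consequence of Lemma~\ref{lem:erm}.

\begin{lemma}\label{lem:cover}
Let Assumptions~\ref{as:feedback}--\ref{as:id} hold, and let $N<t\le T$. If $a_t$ is chosen by any randomized rule from $x_t$ and the past, then $\E\|\wh h(x_t,y_t)-h^\star(x_t,y_t)\|^2\le35KL/N$.
\end{lemma}

\begin{theorem}\label{thm:on}
Let Assumptions~\ref{as:feedback}--\ref{as:lower} hold. For $N\ge1$, put $B=\RegSq+\frac{70KTL}{\sigma^2N}$ and $\gamma=\sqrt{2KT/B}$. Then Algorithm~\ref{alg:on} satisfies $\RegCB\le N+\sqrt{8KTB}$. In particular, $N=\lceil N_0\rceil$ gives
\[
\RegCB\le3\sqrt{KT\,\RegSq}+26\,\sigma^{-2/3}(KT)^{2/3}\log^{1/3}(|\calH|T).
\]
\end{theorem}

This is Theorem~2 of \citet{zhang2024} with explicit constants. Lemma~\ref{lem:cover} and the theorem are proved in Appendix~\ref{app:on}.

\subsection{A Decoder with a Two-Sided Margin}\label{sec:sqrt}
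Lemma~\ref{lem:ik}(ii) says more than the two algorithms use. Whichever action was played, the \emph{largest} coordinate of $h^\star$ determines the reward, with a margin on both sides. This suggests the decoder
\[
\widetilde r(x,y)=\ind\Big\{\max_b\wh h_b(x,y)\ge\frac\theta\alpha-\sigma\Big\},
\]
which errs only when $\|\wh h-h^\star\|\ge\sigma$, and hence with probability of order $1/N$.

\begin{theorem}\label{thm:sqrt}
Let Assumptions~\ref{as:feedback}--\ref{as:id} hold. Play uniformly for $N=\lceil\sigma^{-1}\sqrt{KTL}\,\rceil$ rounds, compute $\wh h$ by Eq.~\eqref{eq:erm}, and then run Exp4 \citep{auer2002} over $\Pi$ with rewards $\widetilde r(x_t,y_t)$. Then $\RegCB=\order\big(\sigma^{-1}\sqrt{KT\log(|\calH|T)}\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:sqrt}. Exp4 keeps a weight for every policy, so this procedure, unlike Algorithms~\ref{alg:off} and~\ref{alg:on}, does not access $\calF$ through oracles alone.

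\appendix

\section{Proofs in Section~\ref{sec:reward}}\label{app:reward}
\begin{proof}[Proof of Lemma~\ref{lem:ik}]
Since $r=\phi^\star(x,y)$, Assumption~\ref{as:feedback} gives $\Pr[a=b\mid x,y]=\Pr[a=b\mid x,y,r]=\Pr[a=b\mid x,r]$. By Bayes' rule, this is proportional to $f^\star(x,b)$ when $r=1$ and to $1-f^\star(x,b)$ when $r=0$, which is (i). By Assumption~\ref{as:id}, $r=0$ implies $h^\star_b\le\frac1{K-\alpha}=\frac\theta\alpha-2\sigma$, and $r=1$ implies $h^\star_{\pi^\star(x)}\ge\frac\theta\alpha$. This is (ii). The ramp $G$ takes values in $[0,1]$ and equals $0$ and $1$, respectively, in these two cases, so (iii) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chernoff}]
Let $\lambda=\frac m{2v}\le\frac12$. Markov's inequality and the bound $e^{-u}\le1-u+u^2$ for $|u|\le1$ give
\[
\Pr\Big[\sum_iZ_i\le0\Big]\le\big(\E e^{-\lambda Z}\big)^N\le(1-\lambda m+\lambda^2v)^N\le\exp\Big(-\frac{Nm^2}{4v}\Big).\qedhere
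\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erm}]
We may assume that $d(h)>0$. For a uniform sample, let
\[
Z=\|h-e_a\|^2-\|h^\star-e_a\|^2=\big\langle h-h^\star,\ (h-e_a)+(h^\star-e_a)\big\rangle .
\]
The simplex has diameter $\sqrt2$, so $|Z|\le2$ and $Z^2\le8\|h-h^\star\|^2$. By Lemma~\ref{lem:ik}(i), $\E Z=d(h)^2$. The event $\wh h=h$ forces $\sum_{i=1}^NZ_i\le0$, so Lemma~\ref{lem:chernoff} with $m=d(h)^2$ and $v=8d(h)^2$ gives the claim.
\end{proof}

\section{Proofs in Section~\ref{sec:off}}\label{app:off}
\begin{proof}[Proof of Theorem~\ref{thm:off}]
Let $\eps=\frac{23}\sigma\sqrt{KL/N}$. Since $23^2\ge512$, Lemma~\ref{lem:pair} shows that each pair $(h,\pi)$ with $\gap(\pi)\ge\eps$ is selected with probability at most $e^{-2L}$. There are at most $|\calH|^2$ pairs, so $\Pr[\gap(\wh\pi)\ge\eps]\le T^{-2}$. Every round costs at most $1$, and therefore
\[
\RegCB\le2N+T\,\E\gap(\wh\pi)\le2N+T\eps+1 .
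\]
Finally, $T\eps\le23N$ whenever $N\ge K^{-1/3}N_0$. Both stated choices thus give $\RegCB\le26N$.
\end{proof}

\section{Proofs in Section~\ref{sec:on}}\label{app:on}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Lemma~\ref{lem:erm} and a union bound give $\Pr[d(\wh h)^2>32L/N]\le1/T$. Since $d(\wh h)^2\le2$, $N<T$ and $L\ge\log2$, we obtain $\E\,d(\wh h)^2\le32L/N+2/T\le35L/N$. Given the past, $\wh h$ is fixed, $x_t\sim\calD$, and no action is played with more than $K$ times its uniform probability. The conditional mean of the squared error is therefore at most $Kd(\wh h)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:on}]
For $t>N$, write $z_t^\star=G(h^\star_{a_t}(x_t,y_t))$, $\mu_t=\fl(x_t,a_t)$ and $\delta_t=\wh f_t(x_t,a_t)-\mu_t$.

\medskip\noindent\textbf{Bounding the prediction error.} As in \citet{zhang2024}, we absorb the error in the labels by AM--GM:
\[
(\mu_t+\delta_t-z_t)^2-(\mu_t-z_t)^2=\delta_t^2+2\delta_t(\mu_t-z_t)\ge\tfrac12\delta_t^2+2\delta_t(\mu_t-z_t^\star)-2(z_t^\star-z_t)^2 .
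\]
By Assumptions~\ref{as:oracle} and~\ref{as:lower}, the left side sums over $t>N$ to at most $\RegSq$. (To reach length $T$, append examples labeled by $\fl$, which add only nonnegative terms.) On the right, the middle term has mean zero given the past and $(x_t,a_t)$. Also $\E(z^\star_t-z_t)^2\le35KL/(\sigma^2N)$ by Lemma~\ref{lem:cover} and the Lipschitz property of $G$. Hence
\begin{equation}\label{eq:pred}
\frac12\sum_{t>N}\E\,\delta_t^2\le B .
\end{equation}

\noindent\textbf{Bounding the regret of one round.} This is the calculation of \citet{foster2020,foster2023}. Condition on the past and $x_t$, and let $c=\pi^\star(x_t)$ and $u_b=\wh f_t(x_t,b)-\fl(x_t,b)$. By Lemma~\ref{lem:ik}(iii), $\fl(x_t,b)\le f^\star(x_t,b)$, with equality at $b=c$. The expected regret of the round is thus at most
\[
\fl(x_t,c)-\sum_bp_b\fl(x_t,b)=\sum_bp_bg_b+\sum_bp_bu_b+(-u_c-g_c).
\]
The definition of $p$ gives $\sum_bp_bg_b\le(K-1)/\gamma$. It also gives $1/p_c\le K+\gamma g_c$, including when $c=\wh a$, since $p_{\wh a}\ge1/K$. By AM--GM,
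\[
\sum_bp_bu_b\le\frac1\gamma+\frac\gamma4\sum_bp_bu_b^2,\qquad
-u_c-g_c\le\frac1{\gamma p_c}-g_c+\frac\gamma4p_cu_c^2\le\frac K\gamma+\frac\gamma4\sum_bp_bu_b^2 .
\]
So the round costs at most $\frac{2K}\gamma+\frac\gamma2\sum_bp_bu_b^2$, where the last sum is the conditional mean of $\delta_t^2$.

\medskip
Summing over rounds and using Eq.~\eqref{eq:pred}, we conclude that
\[
\RegCB\le N+\frac{2KT}\gamma+\gamma B=N+\sqrt{8KTB}\le N+3\sqrt{KT\,\RegSq}+\frac{24KT}\sigma\sqrt{\frac LN}.
\]
For $N=\lceil N_0\rceil$, the first term is at most $2N_0$ and the last is at most $24N_0$.
\end{proof}

\section{Proofs in Section~\ref{sec:sqrt}}\label{app:sqrt}
We use the following guarantee for Exp4, in the version of \citet[Section~4.2]{bubeck2012}. On any fixed sequence of $n$ contexts and reward vectors in $[0,1]^K$, the expected total reward of Exp4, tuned for $n$ rounds, is at least that of every policy in $\Pi$ minus $\sqrt{2nK\log|\Pi|}$.

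\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
By Lemma~\ref{lem:ik}(ii), $\widetilde r(x_t,y_t)\ne r_t$ implies $\|\wh h(x_t,y_t)-h^\star(x_t,y_t)\|\ge\sigma$. By Lemma~\ref{lem:cover} and Markov's inequality, this has probability at most $q=35KL/(\sigma^2N)$ in each round $t>N$, under any rule for choosing actions.

Draw in advance, for each round, the context and a reward--feedback pair for every action. This does not change the law of the interaction. Given these draws and $\wh h$, Exp4 faces a fixed sequence, so its expected regret to $\pi^\star$ in decoded rewards is at most $\sqrt{2KTL}$. Replacing decoded rewards by true ones changes the expected totals of the learner and of $\pi^\star$ by at most $Tq$ each. Therefore
\[
\RegCB\le N+\sqrt{2KTL}+2Tq=\order\big(\sigma^{-1}\sqrt{KTL}\big).\qedhere
\]
\end{proof}

\end{document}
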